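# Sensitivity analysis for incremental effects on the true odds of treatment, with many time points

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental intervention multiplies the odds of treatment by $\delta$. Under unmeasured confounding there are two odds to choose from, and existing sensitivity analyses use the odds given measured covariates. We ask what can be learned when each subject's *true* odds are multiplied instead, at each of $T$ time points. For outcomes in $[0,1]$, we give bounds of length at most $\sqrt T|\log\delta|/2$ that hold under arbitrary confounding, along with finite-sample confidence intervals. We then find the limit of the sharp identified set of effect curves as $T\to\infty$, with $\log\delta$ of order $T^{-1/2}$ and with time-varying covariates. When no single treatment dominates, Rosenbaum's parameter $\Gamma$ has a threshold. If $\sqrt T\log\Gamma\to0$, the bounds shrink to a point. If $\sqrt T\log\Gamma\to\infty$, and so for every fixed $\Gamma>1$, they have the same informative limit as under arbitrary confounding. For outcomes driven by an asymptotically Gaussian index, we obtain this limit in closed form.

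## 1 Introduction

Unmeasured confounding is especially damaging when treatment is assigned many times. Worst-case bounds in the style of Manski (1990) learn nothing from subjects who deviate from the regime of interest, and over a long study nearly everyone deviates. Longitudinal sensitivity analyses therefore limit the confounding at each time point (Namkoong et al., 2020; Bonvini et al., 2022; Tan, 2025). The permitted bias still accumulates over time.

Incremental interventions (Kennedy, 2019) are attractive in long studies, because they only multiply the odds of treatment by a factor $\delta$ (Kim et al., 2021). Shen, Bacak and Kennedy (2026) bound their effects under Rosenbaum's model for one time point, and study a marginal sensitivity model for several. Their intervention draws treatment at random from the tilted *observed* propensity score. This cuts the link between the confounders and treatment, so it changes the world even at $\delta=1$.

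Their application suggests a second reading. A safety program that halves each adolescent's odds of victimization does not randomize victimization. It acts on the odds that the adolescent actually faces, which depend on things the analyst does not see. What do the data say about an intervention whose propensity score is itself unidentified?

The closest work concerns a single time point. Agniel et al. (2026) point out that the usual estimand does not literally modify the assignment mechanism, and keep the randomized interpretation. Levis et al. (2024) obtain bounds that collapse at $\delta=1$ by using policies that depend on the natural value of treatment. Jung and Kang (2026) bound the divergence between observed and interventional outcome laws using only the propensity score, for externally assigned treatment. To our knowledge, sharp bounds for repeated shifts of the true odds under unrestricted confounding are not available.

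We give three results. Theorem 1 bounds the effect at every horizon, with no restriction on confounding. Theorem 2, the main result, characterizes the limit of the sharp identified set. It shows that confounding of vanishing strength can do everything that arbitrary confounding can. Theorem 3 evaluates the limit.

For example, suppose the treatments look like fair coin flips, unrelated to a binary outcome with mean $1/2$. For every $\Gamma\in(1,\infty]$, the sharp bounds are asymptotically
$$\Phi\big(\pm\tfrac12\sqrt T\,|\log\delta|\big).$$
For the same data and model, the sharp bounds for the randomized intervention tend to $[0,1]$.

## 2 Preliminaries

This section sets up the confounding model and distinguishes the two incremental effects.

We observe $O=(X_1,A_1,\dots,X_T,A_T,Y)\sim P$, with $A_t\in\{0,1\}$ and $Y\in[0,1]$. All variables take values in standard Borel spaces. Write $H_t=(\overline X_t,\overline A_{t-1})$, $H_{T+1}=(H_T,A_T)$ and $\pi_t=P(A_t=1\mid H_t)$. Let $w(p)=p(1-p)$ and $\bar\delta=\max(\delta,1/\delta)$. The standard normal distribution function and density are $\Phi$ and $\phi$.

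A *completion* of $P$ is any law of $(U_1,X_1,A_1,\dots,U_T,X_T,A_T,Y)$, factorized in this order, under which $O\sim P$. Its true propensity scores are
$$e_t=\mathbb P(A_t=1\mid\mathcal F_t),\qquad \mathcal F_t=\sigma(\overline U_t,H_t).$$

**Assumption $\mathcal A1$ (Latent g-formula).** The data arise from some completion. An intervention replaces the law of each $A_t$ given $\mathcal F_t$, and leaves the other factors unchanged.

This says only that there would be no confounding if the $U_t$ were measured. The confounders may persist, respond to past treatment, and affect later covariates. We do not assume positivity.

**Definition 1.** A completion satisfies the *$\Gamma$-selection bias condition* (Rosenbaum, 2002) if, for each $t$, there is a function $c_t(H_t)$ with $c_t\le e_t/(1-e_t)\le\Gamma c_t$ almost surely on $\{0<\pi_t<1\}$. The value $\Gamma=\infty$ imposes no restriction.

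Let $q(p)=\delta p/(\delta p+1-p)$. The effect $\psi(\delta)$ of Shen et al. (2026) is the mean outcome when $A_t$ is drawn with probability $q(\pi_t)$.

**Definition 2.** The *latent incremental effect* $\psi^*(\delta)$ is the mean outcome when $A_t$ is drawn with probability $q(e_t)$. Under $\mathcal A1$,
$$\psi^*(\delta)=\mathbb E(YL),\qquad L=\prod_{t=1}^T\frac{\delta^{A_t}}{\delta e_t+1-e_t}.$$
Its *sharp bounds* are its infimum and supremum over all completions that satisfy Definition 1.

Carrying out this intervention need not require knowing $e_t$. In a logistic choice model, for instance, it is a subsidy that adds $\log\delta$ to the utility of treatment. It preserves the odds ratios in Definition 1, and $\psi^*(1)=\mathbb EY$.

Let $\psi_0(\delta)$ be the identified functional obtained by putting $\pi_t$ in place of $e_t$ in $L$ (Kennedy, 2019). When $\Gamma=1$, we have $\psi=\psi^*=\psi_0$.

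## 3 Bounds at a fixed horizon

We begin with bounds that hold for every $T$ and $\delta$, and then compare the two estimands. All proofs are in the Appendix.

### 3.1 Identification of bounds

Let $\mathrm{kl}(a,b)$ be the Kullback–Leibler divergence between Bernoulli laws with means $a$ and $b$. Define
$$k(p)=\mathrm{kl}\{p,q(p)\}=\log(\delta p+1-p)-p\log\delta,\qquad D(\delta)=\sum_{t=1}^T\mathbb E\,k(\pi_t).$$

**Theorem 1.** *(a) Every completion satisfies*
$$\mathrm{kl}\{\mathbb EY,\psi^*(\delta)\}\le D(\delta)\le T(\log\delta)^2/8.$$
*In particular, $|\psi^*(\delta)-\mathbb EY|\le\sqrt T|\log\delta|/4$.*

*(b) Under the $\Gamma$-selection bias condition, $\psi^*(\delta)$ is within a factor $\exp\{T(\bar\delta-1)(\log\Gamma)/4\}$ of $\psi_0(\delta)$.*

The identified quantity $D(\delta)$ is the divergence between the factual and intervened laws when there is no unmeasured confounding. The proof of (a) shows that confounding can only reduce this divergence. The cruder bound $T(\log\delta)^2/8$ is familiar from bounded-range mechanisms in differential privacy (Dong et al., 2020; Cesar and Rogers, 2021).

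### 3.2 Length of the bounds

Theorem 1(a) stays informative as $T$ grows if $\log\delta$ is of order $T^{-1/2}$. This is also the scale on which the usual incremental weights are stable. If $\pi_t\equiv1/2$, their second moment is $\{1+(\delta-1)^2/(\delta+1)^2\}^T$.

Such an intervention is far from negligible. With independent fair treatments, it changes the expected number of treatments by order $\sqrt T$. A policy that achieved this by overriding natural treatment values would alter almost every subject's history, and its worst-case bounds would tend to $[0,1]$. The randomized estimand has the same problem even under weak confounding.

**Proposition 1.** *Suppose there are no covariates, and $A_1,\dots,A_T,Y$ are independent fair coin flips. If $\sqrt T\log\Gamma_T\to\infty$, the sharp bounds on $\psi(\delta)$ tend to $[0,1]$, uniformly in $\delta$.*

## 4 Estimation and inference

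Here we turn Theorem 1(a) into a confidence interval that needs no correctly specified model.

Let $\widehat\pi_t(H_t)\in[0,1]$ be fitted on an independent sample, on which we condition. Let $\mathbb P_n$ denote the average over $n$ independent subjects. The one-step estimator of $D(\delta)$ is
$$\widehat D=\mathbb P_n\sum_{t=1}^T\big\{k(\widehat\pi_t)+k'(\widehat\pi_t)(A_t-\widehat\pi_t)\big\}.$$

**Proposition 2.** *We have $0\le\mathbb E\widehat D-D(\delta)\le\frac12(\bar\delta-1)^2\sum_t\|\widehat\pi_t-\pi_t\|_2^2$. Let $z=\sqrt{\log(3/\alpha)/(2n)}$. For every completion and every $\widehat\pi$, the interval*
$$\Big\{y:\ \min_{m\in[0,1],\ |m-\mathbb P_nY|\le z}\mathrm{kl}(m,y)\le\widehat D+zT(\bar\delta-1-\log\bar\delta)\Big\}$$
*contains $\psi^*(\delta)$ with probability at least $1-\alpha$.*

Errors in the propensity scores thus cause a second-order bias, always in the conservative direction. The factor $T(\bar\delta-1-\log\bar\delta)$ is bounded when $\log\delta=O(T^{-1/2})$.

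## 5 Sharp bounds with many time points

We now consider a sequence of observed laws $P_T$, with $\delta=\exp(\theta/\sqrt T)$. We state conditions on these laws, identify the limiting set of effect curves, and then compute its envelope.

### 5.1 Conditions on the observed data

For rational $u\in[0,1]$, let $S^T_u\in\mathbb R^d$ be a summary of $H_{\lfloor uT\rfloor+1}$ whose first coordinate is
$$V_u^T=\frac1T\sum_{t\le uT}w(\pi_t).$$
Write $Y^T$ for the outcome under $P_T$. Let $(S,Y)$ be a limiting summary process and outcome, and put $\mathcal S_u=\sigma(S_{u'}:u'\le u)$.

A *test function* is a bounded Lipschitz function of the outcome and finitely many summaries. We abbreviate $f^T=f(S^T,Y^T)$ and $f=f(S,Y)$. Each assumption below is required for every test function.

**Assumption $\mathcal B1$ (Convergence).** $\mathbb Ef^T\to\mathbb Ef$.

**Assumption $\mathcal B2$ (Sufficient summaries).** For rational $u\in(0,1)$,
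$$\limsup_T\big\|\mathbb E(f^T\mid H_{\lfloor uT\rfloor+1})\big\|_2\le\|\mathbb E(f\mid\mathcal S_u)\|_2.$$

**Assumption $\mathcal B3$ (No dominant treatment).** There is a constant $C_f$ such that, for all $t\le T$ and almost surely on $\{0<\pi_t<1\}$,
$$\big|\mathbb E(f^T\mid H_t,A_t=1)-\mathbb E(f^T\mid H_t,A_t=0)\big|\le C_f/\sqrt T.$$

None of these involves the confounders. Assumption $\mathcal B2$ says that, in the limit, the full history predicts no better than the summaries. It is a form of the extended weak convergence of Aldous (1981). Assumption $\mathcal B3$ allows the treatments together to be strongly associated with the outcome. Section 6 verifies all three for a class of Markov models.

### 5.2 Identification

The first coordinate $V$ of $S$ extends to a nondecreasing, $\frac14$-Lipschitz process on $[0,1]$.

**Definition 3.** A process $M$, defined jointly with $(S,Y)$, is *admissible* if it is a continuous martingale with $M_0=0$ and quadratic variation $V$, in some filtration to which $S$ is adapted. Let
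$$\mathcal C=\Big\{\theta\mapsto\mathbb E\big[Y\exp(\theta M_1-\theta^2V_1/2)\big]:\ M\text{ admissible}\Big\}.$$

Let $\mathcal I_T(\Gamma)$ be the set of curves $\theta\mapsto\psi^*\{\exp(\theta/\sqrt T)\}$ arising from completions of $P_T$ that satisfy Definition 1. Convergence of curves means uniform convergence on compact sets.

**Theorem 2.** *(a) Under $\mathcal B1$, any sequence of curves from the sets $\mathcal I_T(\infty)$, with $T\to\infty$, has a subsequence converging to a member of $\mathcal C$.*

*(b) Suppose $\mathcal B1$–$\mathcal B3$ hold and $\sqrt T\log\Gamma_T\to\infty$. Then every member of $\mathcal C$ is a limit of curves in $\mathcal I_T(\Gamma_T)$. Hence the sharp bounds converge to $\inf_{c\in\mathcal C}c(\theta)$ and $\sup_{c\in\mathcal C}c(\theta)$. Baseline confounders independent of $X_1$ suffice. If $\Gamma_T\equiv\infty$, then $\mathcal B3$ is not needed.*

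*(c) If $\sqrt T\log\Gamma_T\to0$, the length of the sharp bounds tends to zero for every $\theta$.*

Thus $\Gamma=1.01$ and $\Gamma=\infty$ give the same limit. Moreover, $-M$ is admissible whenever $M$ is. If the analysis that ignores confounding has limiting curve $c(\theta)$, then no fixed $\Gamma>1$ excludes its mirror image $c(-\theta)$.

The proof rests on the fact that $\log L$ is driven by the martingale $T^{-1/2}\sum_t(A_t-e_t)$. Part (a) shows that confounding cannot asymptotically increase its quadratic variation on any time interval. Part (b) shows that shifts of order $T^{-1/2}$ in the log odds can approximate any dependence between this martingale and the data, provided the data do not anticipate its increments. These shifts leave $P_T$ exactly unchanged.

*Remark 1.* The prototype for (b) is classical. If $W$ is a Brownian motion, then $W_u-\int_0^uW_s\,ds/s$, $u\le1$, is a Brownian motion independent of $W_1$ (Jeulin and Yor, 1990). Our discrete construction uses the rank update of posterior matching (Shayevitz and Feder, 2011). Definition 3 is a causal transport constraint, as in Acciaio et al. (2020). Beiglböck and Lacker (2018) prove related density theorems, without a constraint like Definition 1.

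*Remark 2.* Theorem 2 also holds for the marginal sensitivity model that bounds the odds ratio between $e_t$ and $\pi_t$ by $\Lambda$. That model lies between those of Definition 1 with $\Gamma=\Lambda$ and $\Gamma=\Lambda^2$.

### 5.3 Closed-form bounds

Let $X$ be an $\mathcal S_0$-measurable baseline variable. Suppose $V_u=u\,v(X)$, as happens when the propensity scores are ergodic given $X$. Let $g(x,z)$ be the $\Phi(z)$-quantile of $Y$ given $X=x$, and let $Z\sim N(0,1)$ be independent of $X$.

We say that the limit is a *Gaussian index model* if $S_u=(V_u,X,N_u)$ and $Y=g(X,N_1+\varepsilon)$, where the following hold given $X$:

- $N$ is a centered Gaussian process with independent increments. Its variance $r(u)$ is continuous, with $r(0)=0$ and $r(1)\le1$.
- $\varepsilon\sim N\{0,1-r(1)\}$ is independent of $N$.

This covers probit models and monotone transformation models. The function $r$, which may depend on $X$, is the share of the index variance explained by time $u$. Let $\widehat r$ be the least concave function with $\widehat r\ge r$ and $\widehat r(1)\ge1$, and put
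$$\kappa=\int_0^1\sqrt{\widehat r\,'(u)}\,du\in(0,1].$$

**Theorem 3.** *Suppose $V_u=u\,v(X)$.*

*(a) For any law of $(S,Y)$, every $c\in\mathcal C$ lies between the two curves $\mathbb E\,g\{X,Z\pm|\theta|\sqrt{v(X)}\}$.*

*(b) In a Gaussian index model, the largest and smallest values of $c(\theta)$ over $\mathcal C$ are*
$$\mathbb E\,g\big\{X,\ Z\pm|\theta|\,\kappa(X)\sqrt{v(X)}\big\}.$$
*For each $\rho\in[-1,1]$, the whole curve $\theta\mapsto\mathbb E\,g\{X,Z+\rho\theta\kappa(X)\sqrt{v(X)}\}$ belongs to $\mathcal C$.*

For a binary outcome with $\mu(X)=\mathbb E(Y\mid X)$, the limiting sharp bounds are therefore
$$\mathbb E\,\Phi\Big[\Phi^{-1}\{\mu(X)\}\pm|\theta|\,\kappa(X)\sqrt{v(X)}\Big].$$

The envelope in (a) has the form of the Gaussian trade-off curve of Dong et al. (2022). Part (b) shows when time-varying covariates improve on it. By Jensen's inequality, $\kappa<1$ exactly when $r(u)>u$ for some $u$. So the recorded history narrows the bounds only if it reveals the outcome *early*. A history that predicts the outcome perfectly by the end, but at a steady rate, does not narrow them at all. The same concave-majorant functional appears in the ground state of the continuous random energy model (Bovier and Kurkova, 2004).

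## 6 Example

This section checks the assumptions in a model with treatment–covariate feedback, and evaluates the bounds.

Let $(X_t,A_t)$ be an irreducible, aperiodic, time-homogeneous Markov chain on a finite set, with $\pi_t=\pi(X_t)$. Let $m(X_t,A_t)$ have stationary mean zero and long-run variance one. For a step function $\beta$ with $\int_0^1\beta^2<1$, set
$$N^T_u=T^{-1/2}\sum_{t\le uT}\beta(t/T)\,m(X_t,A_t),\qquad Y^T=g(N_1^T+\varepsilon).$$
Here $g:\mathbb R\to[0,1]$ is nondecreasing, and $\varepsilon\sim N(0,1-\int_0^1\beta^2)$ is independent of the chain.

**Proposition 3.** *Assumptions $\mathcal B1$–$\mathcal B3$ hold with $S^T=(V^T,N^T)$. The limit is a Gaussian index model with $r(u)=\int_0^u\beta^2$, and $v$ is the stationary mean of $w(\pi_t)$.*

The table takes $T=100$, $\pi_t\equiv1/2$ and $g(z)=\mathbf 1(z>0)$. A constant $\beta$ gives $\kappa=1$. Taking $\beta=2$ on $[0,1/5]$ and zero afterwards gives $\kappa=0.8$. The last two columns evaluate the limiting formula at $\theta=10\log\delta$, so they are approximations.

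| $\delta$ | Theorem 1(a), valid at $T=100$ | Sharp limit, $\kappa=1$ | Sharp limit, $\kappa=0.8$ |
|---|---|---|---|
| 1.05 | [0.38, 0.62] | [0.40, 0.60] | [0.42, 0.58] |
| 1.10 | [0.27, 0.73] | [0.32, 0.68] | [0.35, 0.65] |
| 1.20 | [0.12, 0.88] | [0.18, 0.82] | [0.23, 0.77] |

## 7 Discussion

The two readings of an incremental intervention agree when there is no unmeasured confounding, but behave very differently otherwise. Shifting the true odds gives an effect whose size can be bounded without a sensitivity parameter, even over long horizons. In the regime studied here, fixing a finite $\Gamma>1$ adds nothing in the limit. It cannot even establish the sign of the effect.

Three limitations remain. First, sharpness is asymptotic and we give no rate, so the finite-sample guarantees are those of Theorem 1 and Proposition 2. Second, we do not characterize the identified set when $\sqrt T\log\Gamma$ has a finite positive limit. Third, our extremal completions let the true odds respond to past treatment. Models that forbid this feedback may give narrower bounds.

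## A Appendix

### A.1 Proofs for a fixed horizon

**Proof of Theorem 1.** By the definition of $k$,
$$\log L=\log\delta\sum_t(A_t-e_t)-\sum_tk(e_t).\tag{1}$$
The function $k$ is concave, and $\mathbb E(e_t\mid H_t)=\pi_t$. Therefore
$$\mathrm{KL}(\mathbb P\,\|\,L\,\mathbb P)=-\mathbb E\log L=\sum_t\mathbb E\,k(e_t)\le D(\delta).$$
Apply the data processing inequality to a coin with success probability $Y$. This gives the first inequality in (a).

Next, $k(p)$ is the cumulant generating function of a centered Bernoulli($p$) variable, evaluated at $\log\delta$. Hoeffding's lemma gives $k\le(\log\delta)^2/8$, and Pinsker's inequality completes (a).

For (b), $\pi_t$ is an average of $e_t$, so their log odds differ by at most $\log\Gamma$. Hence $|e_t-\pi_t|\le(\log\Gamma)/4$. The derivative of $p\mapsto\log(\delta p+1-p)$ is at most $\bar\delta-1$ in absolute value. Replacing every $e_t$ by $\pi_t$ therefore changes $\log L$ by at most $T(\bar\delta-1)(\log\Gamma)/4$. ∎

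**Proof of Proposition 1.** We may take $\Gamma_T$ finite. Let the $U_t$ be independent fair bits. Independently at each time, let $A_t=U_t$ with probability $\rho=\sqrt{\Gamma_T}/(1+\sqrt{\Gamma_T})$. Then Definition 1 holds.

The treatments are fair coin flips, independent of the number of agreements $\sum_t\mathbf 1(A_t=U_t)\sim\mathrm{Bin}(T,\rho)$. Let $Y$ indicate that this number is below its median, breaking ties at random so that $\mathbb EY=1/2$. This defines a completion.

Under the randomized intervention, the number of agreements is $\mathrm{Bin}(T,1/2)$ for every $\delta$. Since $\sqrt T(\rho-1/2)\to\infty$, we get $\psi(\delta)\to1$. Using $1-Y$ as the outcome gives the limit $0$. ∎

**Proof of Proposition 2.** The $t$th summand has mean $\mathbb E\{k(\widehat\pi_t)+k'(\widehat\pi_t)(\pi_t-\widehat\pi_t)\}$, and $-(\bar\delta-1)^2\le k''\le0$. Taylor's theorem gives the bias bound.

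For $a\in\{0,1\}$, the tangent value $k(p)+k'(p)(a-p)$ is monotone in $p$ and vanishes at $p=a$. It therefore lies between $0$ and $\max\{k'(0),-k'(1)\}=\bar\delta-1-\log\bar\delta$.

Apply Hoeffding's inequality to both tails of $\mathbb P_nY$ and to the lower tail of $\widehat D$, each at level $\alpha/3$. Outside these three events, Theorem 1(a) shows that $m=\mathbb EY$ satisfies the defining inequality at $y=\psi^*(\delta)$. ∎

### A.2 Proof of Theorem 2

Part (c) follows from Theorem 1(b), since $T(\bar\delta-1)=O(\sqrt T)$.

For any completion, define
$$M^T_u=T^{-1/2}\sum_{t\le uT}(A_t-e_t),\qquad C^T_u=T^{-1}\sum_{t\le uT}w(e_t).$$
Uniformly in $p$, we have $k(p)=w(p)(\log\delta)^2/2+O(|\log\delta|^3)$. So (1) gives
$$\log L=\theta M_1^T-\theta^2C_1^T/2+O(|\theta|^3T^{-1/2}).$$
For $u<u'$ on the grid $\{t/T\}$, Hoeffding's lemma gives
$$\mathbb E\exp\{\lambda(M^T_{u'}-M^T_u)\}\le\exp\{\lambda^2(u'-u)/8\}.\tag{2}$$
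In particular, $L$ is uniformly integrable along any sequence $\theta_T\to\theta$. This proves the following fact.

(F) *If $(M_1^T,C_1^T,Y^T)\leadsto(M_1,C_1,Y)$, the effect curves converge to $\theta\mapsto\mathbb E\{Y\exp(\theta M_1-\theta^2C_1/2)\}$.*

#### A.2.1 Proof of part (a)

The linear interpolations of $M^T$ are tight in $C[0,1]$, by (2) and Kolmogorov's criterion. Those of $C^T$ are $\frac14$-Lipschitz. Using $\mathcal B1$, pass to a subsequence along which $(S^T,Y^T,M^T,C^T)\leadsto(S,Y,M,C)$.

Both $M^T$ and $(M^T)^2-C^T$ have increments after time $u$ with mean zero given $\mathcal F_{\lfloor uT\rfloor+1}$. These increments are thus orthogonal to bounded continuous functions of finitely many values of $(S^T,M^T,C^T)$ up to time $u$. By (2), the orthogonality passes to the limit. So $M$ is a continuous martingale with quadratic variation $C$, in the filtration generated by $(S,M,C)$.

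Concavity of $w$ gives
$$w(e_t)\le w(\pi_t)+(1-2\pi_t)(A_t-\pi_t)-(1-2\pi_t)(A_t-e_t).$$
The last two terms are bounded martingale differences, for the observed and full filtrations respectively. Summing over $uT<t\le u'T$ yields
$$C^T_{u'}-C^T_u\le V^T_{u'}-V^T_u+O_{\mathbb P}(T^{-1/2}).$$
Hence $V-C$ is nondecreasing.

Take an independent Brownian motion $B$, and put $M'_u=B(V_u-C_u)$. Given $(S,Y,M,C)$, this process has independent centered Gaussian increments. It follows that $M$, $M'$, $MM'$, $M^2-C$ and $M'^2-(V-C)$ are martingales in the filtration generated by $(S,M,C,M')$. So $M+M'$ is admissible. Integrating out $B$ gives
$$\mathbb E\big[Y\exp\{\theta(M_1+M_1')-\theta^2V_1/2\}\big]=\mathbb E\big[Y\exp(\theta M_1-\theta^2C_1/2)\big].$$
Now apply (F). ∎

#### A.2.2 A weak confounder that hides the treatment martingale

Fix $\sigma,b>0$. Fix also a continuously differentiable function $G$ on $[0,1]$ with $G(0)=G(1)=0$ and $G\{\Phi(z)\}=\phi(z)$ for $|z|\le b$. Take $T$ so large that $\max|G'|\le\sigma\sqrt T/2$.

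Consider a block of $n\le T$ time points, labelled $1,\dots,n$. Suppose we are given $\mathcal F_t$-measurable probabilities $p_t$ and an $\mathcal F_1$-measurable variable $R_1\in(0,1)$. Define
$$\sigma_t^2=\sigma^2+\frac1T\sum_{s<t}w(p_s),\qquad\gamma_t=\frac1{\sigma_t\sqrt T}.$$
Draw $A_t\mid\mathcal F_t\sim\mathrm{Bern}(e_t)$ and update $R_t$, where
$$e_t=p_t+\gamma_tw(p_t)G'(R_t),\qquad R_{t+1}=R_t+\gamma_t(A_t-p_t)G(R_t).\tag{3}$$

**Lemma 1.** *(i) Let $\mathcal K\subseteq\mathcal F_t$ be a $\sigma$-field for which $p_t$ and $\gamma_t$ are measurable. If $R_t$ is uniform and independent of $\mathcal K$, then $\mathbb P(A_t=1\mid\mathcal K)=p_t$, and $R_{t+1}$ is uniform and independent of $(\mathcal K,A_t)$.*

*(ii) If $p_t\in\{0,1\}$, then $e_t=p_t$. Otherwise their log odds differ by $O(T^{-1/2})$, with a constant depending only on $\sigma$ and $G$.*

*(iii) For each $\eta>0$, there are $\sigma$ and $b$ such that, for all large $T$ and whenever $R_1$ and $R_{n+1}$ are uniform,*
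$$\mathbb P\bigg[\Big|\frac1{\sqrt T}\sum_{t\le n}(A_t-e_t)-\Big\{\frac1T\sum_{t\le n}w(p_t)\Big\}^{1/2}\Phi^{-1}(R_{n+1})\Big|>\eta\bigg]\le\eta.$$

*Proof.* For $a\in\{0,1\}$, (3) says that
$$\mathbb P(A_t=a\mid\mathcal F_t)=p_t^a(1-p_t)^{1-a}\{1+\gamma_t(a-p_t)G'(R_t)\}.$$
This shows that $e_t\in[0,1]$, and proves (ii).

The factor in braces is the derivative of the map $r\mapsto r+\gamma_t(a-p_t)G(r)$, which is an increasing bijection of $[0,1]$. Under the hypothesis of (i), the factor averages to one, and this map is the distribution function of $R_t$ given $\mathcal K$ and $A_t=a$. The probability integral transform proves (i).

For (iii), put $Z_t=\Phi^{-1}(R_t)$, $w_t=w(p_t)$ and $\widetilde M_t=T^{-1/2}\sum_{s<t}(A_s-e_s)$. Let $\tau$ be the first $t$ with $|Z_t|>b$, or $n+1$ if there is none. The constants in the remainders below depend only on $\sigma$ and $b$.

For $|z|\le b$ and small $x$,
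$$\Phi^{-1}\{\Phi(z)+x\phi(z)\}=z+x+zx^2/2+O(|x|^3).$$
Also $\sigma_{t+1}=\sigma_t+w_t/(2T\sigma_t)+O(T^{-2})$. Thus, for $t<\tau$,
$$\sigma_{t+1}Z_{t+1}-\sigma_tZ_t=\frac{A_t-p_t}{\sqrt T}+\frac{Z_t\{(A_t-p_t)^2+w_t\}}{2T\sigma_t}+O(T^{-3/2}).$$
For these $t$ we have $G'(R_t)=-Z_t$, so $e_t=p_t-w_tZ_t/(\sigma_t\sqrt T)$. Using $(A_t-p_t)^2-w_t=(1-2p_t)(A_t-p_t)$, we obtain
$$\sigma_{t+1}Z_{t+1}-\sigma_tZ_t=\frac{A_t-e_t}{\sqrt T}+\frac{Z_t(1-2p_t)}{2T\sigma_t}(A_t-e_t)+O(T^{-3/2}).$$
The middle terms, stopped at $\tau$, are martingale differences of size $O(1/T)$. By Doob's inequality,
$$\max_{t\le\tau}\big|\sigma_tZ_t-\sigma Z_1-\widetilde M_t\big|=O_{\mathbb P}(T^{-1/2}).\tag{4}$$

It follows that $|Z_\tau|\le|Z_1|+\max_t|\widetilde M_t|/\sigma+o_{\mathbb P}(1)$. Doob's inequality also gives $\mathbb E\max_t\widetilde M_t^2\le1$. So for any $\sigma$, a large enough $b$ makes $\limsup_T\mathbb P(\tau\le n)\le\eta/3$.

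On the event $\{\tau=n+1\}$, combine (4) with $|\sigma_{n+1}-(T^{-1}\sum_tw_t)^{1/2}|\le\sigma$. The error in (iii) is then at most $\sigma(|Z_1|+|Z_{n+1}|)+o_{\mathbb P}(1)$. Both $Z_1$ and $Z_{n+1}$ are standard normal. Choosing first $\sigma$ small and then $b$ large proves (iii). ∎

#### A.2.3 Proof of part (b)

Fix an admissible $M$. We make four choices in order: an integer $J$, a step function $h$, test functions $f_z$, and the constants of Lemma 1. We call an error *small* if its limit superior in $T$ can be made arbitrarily close to zero by the relevant choice, with the earlier choices held fixed.

*Step 1: discretize $M$.* Let $\dot V\in[0,1/4]$ be a predictable density of $V$, and let $W'$ be an independent Brownian motion. Set
$$W=\int\mathbf 1(\dot V>0)\,\dot V^{-1/2}dM+\int\mathbf 1(\dot V=0)\,dW'.$$
By Lévy's characterization, $W$ is a Brownian motion in a filtration to which $S$ is adapted. Also $M=\int\dot V^{1/2}dW$.

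Let $u_j=j/J$. For $1\le j<J$, put
$$\Delta_j=V_{u_j}-V_{u_{j-1}},\qquad\xi_j=\sqrt J\,(W_{u_{j+1}}-W_{u_j}).$$
The shift by one block makes $\xi_j$ a standard normal variable independent of $(\mathcal S_{u_j},\xi_{<j})$.

Let $\dot V^J$ equal $J\Delta_j$ on $(u_j,u_{j+1}]$, and zero on $[0,u_1]$. The Itô isometry gives
$$\mathbb E\Big(M_1-\sum_{j<J}\Delta_j^{1/2}\xi_j\Big)^2\le\mathbb E\int_0^1|\dot V-\dot V^J|\,du.$$
This tends to zero as $J\to\infty$, by Lebesgue's differentiation theorem and bounded convergence.

Choose a nondecreasing $h$ with finitely many values such that $\|h(\xi_1)-\xi_1\|_2$ is small. Put $\zeta_j=h(\xi_j)$, and let $\nu$ be its law. Then $\widehat M=\sum_{j<J}\Delta_j^{1/2}\zeta_j$ differs from $M_1$ by a small amount in $L_2$.

*Step 2: transfer $\zeta$ to $P_T$.* Test functions are dense in $L_2$ of the law of $(S,Y)$. Approximate each $\mathbb P(\zeta=z\mid S,Y)$ in $L_2$ by a test function $f_z$. After taking positive parts, adding a small constant and normalizing, we may assume that $\sum_zf_z=1$ and $\inf f_z>0$.

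Let $\widetilde P_T$ be the law that draws $O\sim P_T$ and then sets $\zeta^T=z$ with probability $f_z^T$. Write $\Delta_j^T=V^T_{u_j}-V^T_{u_{j-1}}$. By $\mathcal B1$, the law of
$$\Big(\sum_{j<J}(\Delta_j^T)^{1/2}\zeta_j^T,\ V_1^T,\ Y^T\Big)\tag{5}$$
converges to a law at small total variation distance from that of $(\widehat M,V_1,Y)$.

Put $t_j=\lfloor u_jT\rfloor$. Let $\nu_j^T$ be the law of $\zeta_j^T$ given $(H_{t_j+1},\zeta^T_{<j})$ under $\widetilde P_T$. Write $f_{z_1\dots z_j}$ for the sum of $f_z$ over the remaining coordinates. Then
$$\mathbb E\|\nu_j^T-\nu\|_1=\sum_{z_1,\dots,z_j}\mathbb E\Big|\mathbb E\big\{f^T_{z_1\dots z_j}-\nu(z_j)f^T_{z_1\dots z_{j-1}}\ \big|\ H_{t_j+1}\big\}\Big|.\tag{6}$$
By $\mathcal B2$, each term has limit superior at most $\|\mathbb E\{f_{z_1\dots z_j}-\nu(z_j)f_{z_1\dots z_{j-1}}\mid\mathcal S_{u_j}\}\|_2$. With the exact conditional probabilities in place of the $f_z$, this would vanish, by the independence in Step 1. So (6) is small.

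*Step 3: construct the completion.* The confounder consists of $J-1$ independent uniform variables, drawn at baseline. Draw $X_1$ independently from its law under $P_T$. For $t$ in block $j$, meaning $t_{j-1}<t\le t_j$, put
$$\mathcal K_t=\sigma(H_t,\zeta^T_{<j}),\qquad p_t=\widetilde P_T(A_t=1\mid\mathcal K_t).$$
Generate the remaining variables as follows.

1. In block $j<J$, draw the treatments by (3), starting $R$ from the $j$th uniform variable. In block $J$, use $e_t=p_t$.
2. After each $A_t$, draw $X_{t+1}$ (or the outcome, if $t=T$) from its $\widetilde P_T$-law given $(\mathcal K_t,A_t)$, using fresh randomness.
3. At the end of block $j<J$, let $R^{(j)}$ be the final value of $R$. Set $\zeta_j^T$ equal to the $R^{(j)}$-quantile of $\nu_j^T$.

We claim that $(H_t,\zeta^T_{<j})$ always has its $\widetilde P_T$-law, and that in blocks $j<J$ the current $R$ is uniform and independent of it. Rule 1 preserves this property by Lemma 1(i). Rule 2 preserves it because it does not use $R$. Rule 3 then gives $\zeta_j^T$ the correct conditional law, and the next block starts with an unused uniform variable. The claim follows by induction.

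Hence $(O,\zeta^T)\sim\widetilde P_T$, and in particular $O\sim P_T$ exactly. Both $R_t$ and $\zeta^T_{<j}$ are functions of the confounder and $H_t$. So $e_t$ is the true propensity score of this completion.

*Step 4: check the strength of confounding.* On $\{0<\pi_t<1\}$, Bayes' rule shows that the odds ratio of $p_t$ to $\pi_t$ is
$$\frac{\mathbb E(f^T_{z_1\dots z_{j-1}}\mid H_t,A_t=1)}{\mathbb E(f^T_{z_1\dots z_{j-1}}\mid H_t,A_t=0)},\qquad\text{evaluated at }z=\zeta^T.$$
This is $1+O(T^{-1/2})$, by $\mathcal B3$ and $\inf f_z>0$. By Lemma 1(ii), the log odds of $e_t$ and $\pi_t$ then differ by at most $c/\sqrt T$. The constant $c$ depends on our four choices but not on $T$. So the $\Gamma_T$-selection bias condition holds for all large $T$. This is the only use of $\mathcal B3$.

*Step 5: identify the limit.* Let $I$ denote mutual information. Pinsker's inequality and the chain rule give
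$$2\sum_t\mathbb E(p_t-\pi_t)^2\le\sum_tI(A_t;\zeta^T\mid H_t)\le(J-1)\log|\mathrm{supp}\,\nu|.$$
Together with Lemma 1(ii), this shows that $T^{-1}\sum_t\mathbb E(|e_t-p_t|+|p_t-\pi_t|)\to0$. Hence $C_1^T=V_1^T+o_{\mathbb P}(1)$, and the sum of $w(p_t)/T$ over block $j$ is $\Delta_j^T+o_{\mathbb P}(1)$.

Let $Z^{(j)}=\Phi^{-1}(R^{(j)})$, which is standard normal. Each of the following errors is small in probability.

- The increment of $M^T$ over block $j<J$ differs from $(\Delta_j^T)^{1/2}Z^{(j)}$ by a small amount, by Lemma 1(iii).
- The difference $Z^{(j)}-h(Z^{(j)})$ is small, by the choice of $h$.
- The variable $h(Z^{(j)})$ is almost surely the $R^{(j)}$-quantile of $\nu$. It differs from $\zeta_j^T$ with probability at most $|\mathrm{supp}\,\nu|$ times (6).
- The increment of $M^T$ over block $J$ has variance at most $1/(4J)+o(1)$.

So $(M_1^T,C_1^T,Y^T)$ is close in probability to (5).

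For each integer $i$, we can therefore make the four choices and find $T_i$ with the following property. For all $T\ge T_i$, the completion satisfies the $\Gamma_T$ condition, and the law of $(M_1^T,C_1^T,Y^T)$ is within Prokhorov distance $1/i$ of that of $(M_1,V_1,Y)$. Take the $T_i$ increasing, and use the $i$th construction for $T_i\le T<T_{i+1}$.

By (F), the effect curves converge to the curve of $M$. Combined with part (a), this also gives convergence of the sharp bounds. ∎

### A.3 Proof of Theorem 3

The upper bound rests on a rearrangement inequality for couplings in which one sequence cannot anticipate the other.

**Lemma 2.** *Let $Z_1,\dots,Z_J$ be independent standard normal variables. Let each $\xi_j$ be standard normal and independent of $(Z_{<j},\xi_{<j})$. Suppose $a_j\ge0$, $b_j>0$, and $a_j/b_j$ is nonincreasing in $j$. Then, for all real $x$ and $y$,*
$$\mathbb P(a\cdot Z>x,\ b\cdot\xi>y)\le\mathbb P(a\cdot Z>x,\ b\cdot Z>y).$$

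*Proof.* We use induction on $J$. The case $J=0$ is trivial. Put $\alpha=a_J/b_J$, $a'=a-\alpha b$ and $x'=x-\alpha y$. Then $a'_J=0$, the ratios $a_j'/b_j$ are nonnegative and nonincreasing, and
$$a\cdot Z-x=(a'\cdot Z-x')+\alpha(b\cdot Z-y).\tag{7}$$
For any random variable $Q$,
$$\mathbb P(a\cdot Z>x,\ Q>y)\le\mathbb P(a\cdot Z>x,\ a'\cdot Z\le x')+\mathbb P(a'\cdot Z>x',\ Q>y).$$
When $Q=b\cdot Z$, equality holds. Indeed, the two events on the right are disjoint, and by (7) each is contained in the event on the left.

It therefore suffices to show that
$$\mathbb P(a'\cdot Z>x',\ b\cdot\xi>y)\le\mathbb P(a'\cdot Z>x',\ b\cdot Z>y).$$
The variable $a'\cdot Z$ depends only on $Z_{<J}$. Condition on $\xi_J=s$ on the left and on $Z_J=s$ on the right. By independence, the resulting inequality is the induction hypothesis with thresholds $x'$ and $y-b_Js$. Integrating against $\phi(s)$ finishes the proof. ∎

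Suppose in addition that $a$ and $b$ are unit vectors. Let $g:\mathbb R\to[0,1]$ be nondecreasing, and let $\lambda\ge0$. Writing $g$ and the exponential as mixtures of indicators of half-lines gives
$$\mathbb E\big[g(a\cdot Z)\exp(\lambda b\cdot\xi-\lambda^2/2)\big]\le\mathbb E\big[g(a\cdot Z)\exp(\lambda b\cdot Z-\lambda^2/2)\big]=\mathbb E\,g(Z_1+\lambda\,a\cdot b).\tag{8}$$

*Reductions.* We argue conditionally on $X$ and omit it from the notation. The case $v=0$ is trivial, so suppose $v>0$. For admissible $M$, Lévy's characterization makes $W=M/\sqrt v$ a Brownian motion in a filtration to which $S$ is adapted.

Replacing $M$ by $-M$ if necessary, assume that $\lambda=\theta\sqrt v\ge0$. It suffices to prove the upper bounds. The lower bounds follow by applying them to $1-Y$, with the index negated and $g(z)$ replaced by $1-g(-z)$.

*Part (a).* On an extension of the probability space, $Y=g(Z_1)$ for a standard normal $Z_1$. Apply (8) with $J=1$ and $\xi_1=W_1$.

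*Part (b), upper bound.* Since $r\le1$, the majorant $\widehat r$ is nondecreasing with $\widehat r(1)=1$. Continuity of $r$ at zero gives $\widehat r(0+)=0$. Thus $\widehat r$ is absolutely continuous. If necessary, adjoin $\varepsilon$ by drawing it from its conditional law given $(S,Y)$.

Take the least concave majorant of the points $(i/n,r(i/n))$, $0\le i<n$, together with $(1,1)$. Denote its vertices by $(u_j,r_j)$, $j=0,\dots,J$. Put
$$a_j=\sqrt{r_j-r_{j-1}},\qquad b_j=\sqrt{u_j-u_{j-1}},\qquad\xi_j=(W_{u_j}-W_{u_{j-1}})/b_j.$$
Define $Z_j$ by $a_jZ_j=N_{u_j}-N_{u_{j-1}}$, adding $\varepsilon$ to the right side when $j=J$. If $a_j=0$, let $Z_j$ be an auxiliary independent standard normal variable.

Then $a$ and $b$ are unit vectors, $a_j/b_j$ is nonincreasing, and $Y=g(a\cdot Z)$. Since $N$ is adapted, $\xi_j$ is independent of $(Z_{<j},\xi_{<j})$. So (8) bounds the effect by $\mathbb E\,g(Z_1+\lambda\kappa_n)$, where $\kappa_n=a\cdot b$.

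The grid majorant is $\widehat{r_n}$, where $r_n$ is the linear interpolant of $r$. Hence $\kappa_n=\int_0^1(\widehat{r_n}{}')^{1/2}$, and
$$\|\widehat{r_n}-\widehat r\|_\infty\le\|r_n-r\|_\infty\to0.$$
By concavity, the derivatives converge almost everywhere. Their square roots have unit $L_2$ norm and so are uniformly integrable. Therefore $\kappa_n\to\kappa$, which proves the upper bound.

*Part (b), attainment.* Take independent Brownian motions $W$ and $W'$. The process $I_u=\int_0^u(\widehat r\,')^{1/2}dW$ has independent Gaussian increments and variance $\widehat r(u)$. Let $s(u)=\min\{s:\widehat r(s)=r(u)\}$, and note that $s(u)\le u$. Set
$$N_u=I_{s(u)},\qquad\varepsilon=I_1-N_1,\qquad M=\sqrt v\,\big(\rho W+\sqrt{1-\rho^2}\,W'\big).$$
Then $(N,\varepsilon)$ has the required law and $N$ is adapted, so $M$ is admissible. We have $Y=g(I_1)$, and $(I_1,M_1)$ is Gaussian with covariance $\rho\kappa\sqrt v$. Hence
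$$\mathbb E\{Y\exp(\theta M_1-\theta^2v/2)\}=\mathbb E\,g(Z+\rho\theta\kappa\sqrt v).$$
Averaging over $X$ completes the proof. ∎

### A.4 Proof of Proposition 3

The variable $\varepsilon$ has positive variance. Integrating it out therefore turns any test function into a bounded Lipschitz function of finitely many summaries alone.

By the ergodic theorem and the functional central limit theorem for finite Markov chains, $S^T$ converges from every initial state to the process $(uv,\int_0^u\beta\,dB)$, where $B$ is a Brownian motion. This proves $\mathcal B1$ and identifies the limit.

Given $H_{\lfloor uT\rfloor+1}$, the law of the later increments of $S^T$ depends only on $X_{\lfloor uT\rfloor+1}$. It has the same limit for each of the finitely many values of this variable. Weak convergence is uniform over functions with a common bound and Lipschitz constant. So $\mathbb E(f^T\mid H_{\lfloor uT\rfloor+1})=\widetilde f(S^T)+o(1)$ uniformly, where $\widetilde f(S)=\mathbb E(f\mid\mathcal S_u)$ is a test function. Applying $\mathcal B1$ to $\widetilde f^{\,2}$ gives $\mathcal B2$.

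Finally, take two copies of the chain with the same $H_t$ and different values of $A_t$. They can be coupled to coalesce after a time whose mean is bounded uniformly in the starting states. Until then, each step changes the difference between their summaries by $O(T^{-1/2})$. Afterwards the difference is constant. This proves $\mathcal B3$. ∎
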